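# Spectral-Divergence Classifier and the Optimal Error Exponent of QDA for General Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic discriminant analysis (QDA) is optimal for two known Gaussian populations. It loses this property when the training sample sizes $n_0,n_1$ are proportional to the dimension $p$. We find the optimal error exponent for $n_i/p\to\alpha_i>1$, without assuming that the covariance matrices are sparse, spiked or well conditioned. Over all populations for which the spectrum of $\Sigma_0^{-1}\Sigma_1$ has a given limit, the minimax error of affine-invariant classifiers is $\exp\{-Cp+o(p)\}$. The constant $C$ is explicit in terms of the limiting spectral density of the Fisher matrix. A single classifier, which needs no tuning and runs in $O(p^3)$ time, attains it in every case. Given $p$ additional observations, this classifier matches or exceeds the worst-case exponent of any classifier, invariant or not. We also give conditions under which sample QDA and its bias-corrected versions lose an exponential factor.

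## I. Introduction

Classification between two populations $N_p(\mu_0,\Sigma_0)$ and $N_p(\mu_1,\Sigma_1)$ is one of the oldest problems of multivariate analysis [1]. When the parameters are known, the best rule is QDA. If the covariance matrices differ appreciably in a positive fraction of directions, its error decays exponentially in $p$, at the rate given by the Chernoff information [2]. In practice the parameters are learned from $n_0+n_1$ observations. When these sample sizes are of order $p$, the covariance matrices cannot be estimated consistently. One then wants to know how much accuracy is still attainable, and by which rule.

Much of the literature restores consistency through structure. Li and Shao [3] and Cai and Zhang [4] assume sparsity. Another approach is the regularized QDA of Friedman [5], whose limiting error was computed by Elkhalil et al. [6] for nearby populations. Aoshima and Yata [7] prove consistency of several quadratic rules without sparsity.

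Random matrix theory allows finer corrections. Sifaou et al. [8] and Luo et al. [9] take each $\Sigma_i$ to be a finite-rank perturbation of a multiple of the identity. They tune a family of quadratic rules by maximizing a Fisher ratio, which stands in for the less tractable misclassification probability. The work closest to our setting is that of Yang and Cheng [10], who treat unstructured covariance matrices with $\lim p/n_i\in(0,1)$. They show that sample QDA can be as poor as guessing, and they correct its bias. When a positive fraction of the eigenvalues of $\Sigma_0^{-1}\Sigma_1$ stay away from one, their error tends to zero, but no rate or optimality follows. We are not aware of an earlier result that gives the optimal error exponent for unstructured covariance matrices in this regime.

In this paper we work with the misclassification probability itself, for arbitrary Gaussian populations. We determine the minimax exponent over all affine-invariant classifiers, quadratic or not. We attain it with a new rule, the spectral-divergence (SD) classifier. We also show that the restriction to invariant rules costs at most $p$ observations in the worst case.

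Several ingredients come from earlier work. Classifying by comparing empirical divergences is due to Ziv [11] and Gutman [12], for finite alphabets. The reversed Kullback–Leibler divergence is the known rate function for random spectral measures; see Gamboa, Nagel and Rouault [13]. We link the two classes through the Markov–Krein correspondence [14]. The resulting log-sine entropy also appears in the study of random minors by Shlyakhtenko and Tao [15].

The main difficulty is the lower bound. The invariant likelihood ratio is a quotient of two matrix integrals whose logarithms have order $p^2$. General asymptotics for such integrals [16] have error $o(p^2)$, whereas we need the logarithm of the quotient to within $o(p)$. We obtain this precision from convexity and eigenvalue interlacing.

Section II defines the classifiers, and Section III states the results. Section IV works out two examples, and Section V concludes. All proofs are in the Appendix.

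## II. Methodology

### A. QDA and invariant classifiers

Let $X_i$ be the $p\times n_i$ matrix of training observations from class $i\in\{0,1\}$, with sample mean $\bar x_i$ and unbiased sample covariance matrix $\hat\Sigma_i$. A classifier $\psi$ is a measurable, possibly randomized, rule that labels a new observation $x$ using $(X_0,X_1,x)$. Write $P_i$ for the joint law of $(X_0,X_1,x)$ when $x$ comes from class $i$. For fixed prior probabilities $\pi_0,\pi_1>0$, the error is
$$\epsilon(\psi)=\pi_0P_0(\psi=1)+\pi_1P_1(\psi=0).$$

Put $q_i=(x-\bar x_i)^T\hat\Sigma_i^{-1}(x-\bar x_i)$. A *corrected QDA* rule chooses class 0 when
$$W^{QDA}=c_1q_1-c_0q_0+\log\det(\hat\Sigma_0^{-1}\hat\Sigma_1)>\tau. \tag{2.1}$$
Here $c_0,c_1,\tau$ are deterministic sequences, and $c_0,c_1$ have finite positive limits. Sample QDA has $c_i=1$, and the rule of [10] has $c_i=1-p/n_i$.

A classifier is *affine invariant* if its decision is unchanged when one invertible affine map is applied to all the observations. This is the natural symmetry when nothing is known about the covariance matrices. The rules (2.1) have it.

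### B. SD classifier

**Step 1.** Let $R$ be a $(p-1)\times p$ matrix whose kernel is spanned by $\bar x_1-\bar x_0$. Let $Q_i$ be an $n_i\times(n_i-1)$ matrix with orthonormal columns orthogonal to $(1,\dots,1)^T$. Set
$$Y_i=RX_iQ_i,\qquad y=R(x-\bar x_0)=R(x-\bar x_1).$$

**Step 2.** Append $y$ to each class in turn, and form
$$K_i=[Y_i,y]^T\,(Y_0Y_0^T+Y_1Y_1^T+yy^T)^{-1}\,[Y_i,y].$$
The eigenvalues of $K_i$ lie in $[0,1]$. Let $M_i$ be its order, and let $e$ be the last coordinate vector, which corresponds to $y$.

**Step 3.** Divide $[0,1]$ into $k=\lceil\sqrt p\,\rceil$ equal intervals. Let $m_{ij}$ be the number of eigenvalues of $K_i$ in the $j$th interval. Let $w_{ij}$ be the squared length of the projection of $e$ on the span of the corresponding eigenvectors. Define
$$D_i=\sum_{j:\,m_{ij}>0}m_{ij}\log\frac{m_{ij}}{M_iw_{ij}}. \tag{2.2}$$
The classifier $\psi^{SD}$ chooses class 0 if $D_0<D_1$, and class 1 otherwise.

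*Remark 1.* The rule is affine invariant and does not depend on the choice of $R$ or $Q_i$. If $y$ is distributed like a column of $Y_i$, then $e$ is uniformly oriented relative to the eigenvectors of $K_i$. The statistic $D_i$ measures the departure from this uniformity. Any $k\to\infty$ with $k=o(p)$ gives the same results.

## III. Theoretical Results

All limits are taken as $p\to\infty$, and the populations may change with $p$.

**Assumption 1.** All observations are independent. Those from class $i$ have law $N_p(\mu_i,\Sigma_i)$, with $\Sigma_i$ positive definite.

**Assumption 2.** $n_i/p\to\alpha_i\in(1,\infty)$ for $i=0,1$.

**Assumption 3.** The empirical spectral distribution (ESD) of $\Sigma_0^{-1}\Sigma_1$ converges weakly to a probability measure $H$ with compact support in $(0,\infty)$.

Nothing is assumed about the means, the eigenvectors, or the spectrum of either covariance matrix separately. Assumption 3 also allows $o(p)$ spiked eigenvalues, which may be arbitrarily large or small. We call the populations *relatively bounded* if all eigenvalues of $\Sigma_0^{-1}\Sigma_1$ lie in $[1/L,L]$ for a fixed $L$.

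For $0<c<1$, let $\mathcal M_c(H)$ be the generalized Marchenko–Pastur law [17]. The Stieltjes transform $m(z)$ of $(1-c)\delta_0+c\mathcal M_c(H)$ is the unique solution in the upper half-plane of
$$z=-\frac1m+c\int\frac{\lambda}{1+\lambda m}\,dH(\lambda). \tag{3.1}$$
Push $\mathcal M_{1/\alpha_1}(H)$ forward by $\lambda\mapsto1/\lambda$, and then apply $\mathcal M_{1/\alpha_0}$. The result is the limiting ESD of the Fisher matrix $\hat\Sigma_1^{-1}\hat\Sigma_0$. Let $F$ be its image under $\lambda\mapsto\alpha_0\lambda/(\alpha_0\lambda+\alpha_1)$. By Lemma 1 below, $F$ has a continuous density $\rho$ with compact support in $(0,1)$.

Write $\tilde f(t)=\mathrm{p.v.}\int f(u)(t-u)^{-1}du$ for the Hilbert transform. For $t\in(0,1)$ and $s\in[0,1]$, define
$$h_0(t)=\frac{\alpha_0-1}{t}+\tilde\rho(t),\qquad h_1(t)=\frac{\alpha_1-1}{1-t}-\tilde\rho(t),\qquad h_s=(1-s)h_0+sh_1,$$
$$\zeta_s=h_s+\mathrm i\pi\rho,\qquad \Theta_s=\frac1{2\pi}\int_0^1\operatorname{Im}(\zeta_s\log\zeta_s)\,dt,$$
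with $\arg\zeta_s\in[0,\pi]$ and $0\log0=0$. The exponent is
$$C=C(H;\alpha_0,\alpha_1)=\max_{0\le s\le1}\Gamma(s),\qquad \Gamma(s)=\Theta_s-(1-s)\Theta_0-s\Theta_1. \tag{3.2}$$

**Theorem 1.** *Under Assumptions 1 to 3,*
$$\limsup\frac1p\log\epsilon(\psi^{SD})\le-C.$$
*Moreover, $C>0$ if and only if $H\ne\delta_1$.*

The next theorem gives the matching lower bound. Call $(H,\alpha_0,\alpha_1)$ *regular* if, for some maximizer $s^*$ in (3.2), $h_{s^*}>0$ on $(0,1)\setminus\operatorname{supp}F$.

**Theorem 2.** *Let Assumption 2 hold, and let $H$ have compact support in $(0,\infty)$.*

*(i) There are zero-mean populations satisfying Assumptions 1 and 3 for which every sequence of affine-invariant classifiers obeys*
$$\liminf\frac1p\log\epsilon(\psi)\ge-C. \tag{3.3}$$

*(ii) In the regular case, (3.3) holds for all relatively bounded populations with equal means that satisfy Assumptions 1 and 3.*

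*In both parts the classifier may know every eigenvalue of $\Sigma_0^{-1}\Sigma_1$.*

*Remark 2.* Theorems 1 and 2(i) show that $C$ is the exact minimax exponent of invariant classification, for every $H$, and that not knowing $H$ costs nothing. Part (ii) gives optimality for each sequence of populations separately. Formula (3.2) depends on $H$ only through the limiting sample spectrum $F$.

The same formula controls classifiers that are not invariant, including regularized QDA, support vector machines and nearest-neighbor rules.

**Theorem 3.** *Let Assumption 2 hold, and fix $H$ as above and $\beta\in[0,1]$. For every sequence of classifiers $\psi$, there are zero-mean populations satisfying Assumptions 1 and 3 such that*
$$\liminf\frac1p\log\epsilon(\psi)\ge-C(H;\alpha_0+\beta,\alpha_1+1-\beta).$$

*Remark 3.* The minimax exponent over all classifiers therefore lies between $C(H;\alpha_0,\alpha_1)$ and $C(H;\alpha_0+1,\alpha_1)$. Since a classifier may discard observations, Theorems 1 and 2 imply that $C$ is nondecreasing in each $\alpha_i$. It is also bounded by the known-parameter exponent
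$$C_\infty=\max_{0\le s\le1}\frac12\int\{\log(1-s+s\lambda)-s\log\lambda\}\,dH(\lambda).$$
Hence the gap between the two bounds tends to zero as $\alpha_0\to\infty$, even with $\alpha_1$ fixed.

Finally, correcting the bias of QDA is in general not enough.

**Theorem 4.** *Assume the setting of Theorem 2(ii), with $H\neq\delta_1$. Suppose that $\rho$ is not of the Wachter form $\mathrm{const}\cdot\sqrt{((t-l)(r-t))_+}\,/(t(1-t))$. Then there is $\eta>0$, depending only on $(H,\alpha_0,\alpha_1)$, such that every rule (2.1) satisfies*
$$\liminf\frac1p\log\epsilon(\psi)\ge-C+\eta,$$
*even if $c_0,c_1,\tau$ are chosen with knowledge of the populations.*

## IV. Examples

### A. Symmetric populations

Let $\alpha_0=\alpha_1=\alpha$, and let $H$ be invariant under $\lambda\mapsto1/\lambda$. Then $\rho(t)=\rho(1-t)$, so $\Gamma(s)=\Gamma(1-s)$. Since $\Gamma$ is concave by Lemma 3, we may take $s^*=1/2$. Now
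$$h_{1/2}(t)=\frac{\alpha-1}{2t(1-t)}>0,$$
so this case is always regular. One instance is $H=\frac12(\delta_\lambda+\delta_{1/\lambda})$. For large $\lambda$ the support of $F$ is disconnected, and Theorem 4 applies.

### B. Proportional covariance matrices with spikes

Let $H=\delta_\sigma$. This includes the spiked model of [9], with $\sigma$ the ratio of the two noise variances. Take $\alpha_0=\alpha_1=\alpha$ and $J=\lim p/(n_0+n_1)=1/(2\alpha)$. For $\sigma\in[1/2,2]\setminus\{1\}$, we show in the Appendix that the problem is regular, that Theorem 4 applies, and that
$$C=\frac1{2J}\left\{J\log\frac J\theta+(1-J)\log\frac{1-J}{1-\theta}\right\},\qquad\theta=\frac{1-\sigma^{-J}}{1-\sigma^{-1}}. \tag{4.1}$$
For $\sigma=2$ and $n_0=n_1=2p$, this gives $C\approx0.0224$, compared with $C_\infty\approx0.0298$. With $\Sigma_1=2\Sigma_0$, equal means and equal priors, the error of sample QDA tends to $1/2$ at these sample sizes [10].

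## V. Conclusion

For general Gaussian populations with $n_i/p\to\alpha_i>1$, formula (3.2) replaces the Chernoff information as the limit of invariant classification, and the SD classifier attains it.

The results have four limitations. The minimax exponent over non-invariant rules is located only to within $p$ observations. Singular sample covariance matrices are not covered. The exponent is a worst case over the means, so the SD classifier makes no use of a large mean difference. Lastly, $C=0$ when $H=\delta_1$, and that case requires a finer scale than the exponential one.

## Appendix

Unless stated otherwise, we work in the *centered model*. Here $\mu_0=\mu_1=0$, and Steps 2 and 3 are applied to $(X_0,X_1,x)$ in place of $(Y_0,Y_1,y)$, so that $M_i=n_i+1$. By invariance we take $\Sigma_0=I$ and $\Sigma_1=\Lambda$ diagonal. Put
$$S_i=X_iX_i^T,\qquad T=S_0+S_1+xx^T,\qquad N=n_0+n_1+1.$$
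Let $a=(a_j)$ and $a^+=(a_j^+)$ be the ordered eigenvalues of $T^{-1}S_0$ and $T^{-1}(S_0+xx^T)$. Almost surely they interlace strictly:
$$0<a_1<a_1^+<a_2<\dots<a_p<a_p^+<1.$$
Let $F_p$ be the empirical distribution of $a$. That of $a^+$ is within $1/p$ of $F_p$ in Kolmogorov distance. Define the spectral shift $\xi_p=\sum_j\mathbf 1_{[a_j,a_j^+]}$.

Let $\mathcal X$ be the set of measurable functions $\xi:[0,1]\to[0,1]$, with the weak-$*$ topology of $L^\infty$. It is compact and metrizable. The Markov–Krein correspondence [14] states that
$$\int\frac{\omega_0^\xi(dt)}{z-t}=\frac1z\exp\int_0^1\frac{\xi(t)}{z-t}\,dt \tag{A.1}$$
defines a homeomorphism $\xi\mapsto\omega_0^\xi$ from $\mathcal X$ onto the probability measures on $[0,1]$ with the weak topology. Put $\omega_1^\xi=\omega_0^{1-\xi}$, so that
$$\int\frac{\omega_1^\xi(dt)}{z-t}=\frac1{z-1}\exp\left(-\int_0^1\frac{\xi(t)}{z-t}\,dt\right). \tag{A.2}$$
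For $i=0,1$, define
$$\nu_i=\alpha_i^{-1}F+(1-\alpha_i^{-1})\delta_i,\qquad I_i(\xi)=\frac{\alpha_i}2\,\mathrm{KL}(\nu_i\,\|\,\omega_i^\xi).$$
We first prove six lemmas.

**Lemma 1.** *(a) $F$ determines $H$ and has a continuous density with compact support in $(0,1)$. Suppose a sequence of laws converges weakly to $H$, with supports in a fixed compact subset of $(0,\infty)$. Then the corresponding densities converge uniformly to $\rho$, and their supports stay in a fixed compact subset of $(0,1)$.*

*(b) If $\operatorname{supp}H=[1/L,L]$, then $\operatorname{supp}F$ is an interval containing $\big[\frac{\alpha_0}{\alpha_0+L\alpha_1},\frac{L\alpha_0}{L\alpha_0+\alpha_1}\big]$.*

*(c) For every weak neighborhood $\mathcal U$ of $F$, $p^{-1}\log P_i(F_p\notin\mathcal U)\to-\infty$.*

*Proof.* We prove the corresponding statements for $\mathcal M_c$ and apply them twice. If $\operatorname{supp}H\subset[l,r]$, then $\mathcal M_c(H)$ is supported in $[(1-\sqrt c)^2l,(1+\sqrt c)^2r]$.

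(a) Equation (3.1) determines $H$ from $m$. Uniqueness of its solution gives the weak continuity of $\mathcal M_c$. Put $w=\lambda m/(1+\lambda m)$. The imaginary part of (3.1) gives $c\int|w|^2dH<1$, and hence $|zm|=|c\int w\,dH-1|\le2$. Differentiating (3.1),
$$\left|\frac{m^2}{m'}\right|=\left|1-c\int w^2dH\right|\ge c\int(|w|^2-\operatorname{Re}w^2)\,dH=2c\int\frac{\lambda^2(\operatorname{Im}m)^2}{|1+\lambda m|^4}\,dH.$$
So $|m'|(\operatorname{Im}m)^2$ is bounded on $\{\operatorname{Re}z\ge\delta,\ \operatorname{Im}z>0\}$ in terms of $c,l,r,\delta$ alone. Thus $\mathcal M_c(H)$ has a density whose cube is Lipschitz, uniformly in $H$. The Arzelà–Ascoli theorem gives uniform convergence.

(b) Let $z(u)=u+cu\int\lambda(u-\lambda)^{-1}dH$. By [18, Theorems 4.1 and 4.2], a nonzero real number lies outside $\operatorname{supp}\mathcal M_c(H)$ exactly when it equals $z(u)$ for some nonzero $u\notin\operatorname{supp}H$ with $z'(u)>0$.

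Suppose $\operatorname{supp}H=[l,r]$. The function $z'(u)=1-c\int\lambda^2(u-\lambda)^{-2}dH$ decreases on $(-\infty,l)$, is positive at $0$, and increases to $1$ on $(r,\infty)$. The complement of the support therefore consists of two half-lines. Since $z(u)\le u$ on $(0,l)$ and $z(u)\ge u$ on $(r,\infty)$, the support contains $[l,r]$.

(c) Consider a Gaussian sample covariance matrix whose deterministic population ESD tends to $H$. Truncating the population eigenvalues at $r+1$ changes the data matrix by rank $o(p)$, and hence changes the ESD by $o(1)$. After truncation, the ESD converges to $\mathcal M_c(H)$ by [17].

By the Hoffman–Wielandt inequality, the average of a fixed Lipschitz function of the square roots of the sample eigenvalues is $O(1/p)$-Lipschitz in the underlying standard Gaussian entries. Gaussian concentration bounds the probability of any fixed deviation by $e^{-c'p^2}$ for some $c'>0$.

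This holds for every such sequence of populations, so it holds uniformly over shrinking neighborhoods of $H$. Apply it to $S_1/n_1$, and then conditionally to $(S_1/n_1)^{-1/2}(S_0/n_0)(S_1/n_1)^{-1/2}$. The vector $x$ contributes a perturbation of rank one. ∎

Let $\hat\nu_0$ be the ESD of $K_0$, and let $\hat\omega_0$ be the spectral measure of $K_0$ at the vector $e$. Define $\hat\nu_1,\hat\omega_1$ in the same way from $I-K_1$. Put $\mathcal F_0=\sigma(S_0+xx^T,S_1)$ and $\mathcal F_1=\sigma(S_0,S_1+xx^T)$.

**Lemma 2.** *(a) $\hat\omega_i=\omega_i^{\xi_p}$. Also, $\hat\nu_i\to\nu_i$ whenever $F_p\to F$.*

*(b) Fix a finite partition of $[0,1]$, and let $m_j/M_i$ be the $\hat\nu_i$-mass of cell $j$. Under $P_i$ and given $\mathcal F_i$, the $\hat\omega_i$-masses of the cells are distributed as $Z_j/\sum_lZ_l$, with independent $Z_j\sim\chi^2_{m_j}$.*

*(c) For $0<\theta<1$ and $t>0$, $P_i(D_i\ge t)\le\{2/(1-\theta)\}^ke^{-\theta t/2}$.*

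*Proof.* (a) The eigenvalues of $K_0$ are $a^+$ and $n_0+1-p$ zeros. After deleting the last row and column, they are $a$ and $n_0-p$ zeros. By Cramer's rule,
$$e^T(z-K_0)^{-1}e=\frac1z\prod_j\frac{z-a_j}{z-a_j^+},$$
which is (A.1) for $\xi_p$. Likewise, $I-K_1$ has eigenvalues $a$ and $n_1+1-p$ ones, and its minor has eigenvalues $a^+$ and $n_1-p$ ones. This gives (A.2). The limits of $\hat\nu_i$ follow from these lists.

(b) Under $P_i$, multiplying $[X_i,x]$ on the right by an orthogonal matrix $O$ preserves the law of the data. It fixes the matrices generating $\mathcal F_i$ and sends $K_i$ to $O^TK_iO$. We may therefore replace $e$ by an independent uniform unit vector.

(c) For the nonempty cells, put $U_j=Z_j-m_j-m_j\log(Z_j/m_j)$. With $Z=\sum_jZ_j$,
$$\sum_jU_j=D_i+\{Z-M_i-M_i\log(Z/M_i)\}\ge D_i.$$
The two chi-squared Chernoff bounds give $P(U_j\ge t)\le2e^{-t/2}$, so $\mathbb Ee^{\theta U_j/2}\le2/(1-\theta)$. Now use independence and Markov's inequality. ∎

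**Lemma 3.** *The function $\Gamma$ is concave, and*
$$\min_{\xi\in\mathcal X}\max\{I_0(\xi),I_1(\xi)\}=C.$$
*If $\xi^*$ attains this minimum and $s^*$ maximizes $\Gamma$, then $\xi^*=\pi^{-1}\arg\zeta_{s^*}$ almost everywhere on $\{\zeta_{s^*}\ne0\}$.*

*Proof.* Letting $z\uparrow0$ in (A.1) gives $\omega_0^\xi(\{0\})=\exp(-\int\xi(t)\,dt/t)$. Taking boundary values shows that the absolutely continuous part of $\omega_0^\xi$ has density $(\pi t)^{-1}\sin(\pi\xi)e^{\tilde\xi}$. Similarly, $\omega_1^\xi$ has the atom $\exp(-\int\xi(t)\,dt/(1-t))$ at $1$ and the density $(\pi(1-t))^{-1}\sin(\pi\xi)e^{-\tilde\xi}$.

Since $\rho,\xi\in L^2$, we have $\int\rho\tilde\xi=-\int\xi\tilde\rho$. Substitution in the definition of $I_i$ gives
$$2I_i(\xi)=\int_0^1\{\xi h_i-\rho\log\sin(\pi\xi)\}\,dt+\gamma_i, \tag{A.3}$$
where the value $+\infty$ is allowed and
$$\gamma_i=(\alpha_i-1)\log(\alpha_i-1)-\alpha_i\log\alpha_i+\int\rho(t)\log\big(\pi|t-i|\rho(t)\big)\,dt.$$
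In particular, both $I_0$ and $I_1$ are convex in $\xi$.

For $\zeta=h+\mathrm i\pi\rho\ne0$ with $\rho\ge0$, the function $u\mapsto uh-\rho\log\sin(\pi u)$ on $[0,1]$ has the unique minimizer $\pi^{-1}\arg\zeta$. Its minimum value is $\pi^{-1}\operatorname{Im}(\zeta\log\zeta)-\rho\log(\pi\rho)$.

Put $\xi_s=\pi^{-1}\arg\zeta_s$, with $\arg 0=0$. Near the endpoints of $(0,1)$ we have $\rho=0$ and $h_0,h_1>0$, so $\xi_s$ vanishes there. Also $\sin(\pi\xi_s)=\pi\rho/|\zeta_s|$ where $\rho>0$. Hence $I_0(\xi_s)$ and $I_1(\xi_s)$ are finite.

It follows that $\min_\xi\{(1-s)I_0+sI_1\}$ equals $\Theta_s$ plus an affine function of $s$. This minimum vanishes at $s=0$ and $s=1$, because each $\nu_i$ equals $\omega_i^\xi$ for some $\xi$. So it equals $\Gamma(s)$, which is therefore concave.

The set $\{(u_0,u_1)\in\mathbb R^2:u_0\ge I_0(\xi),\ u_1\ge I_1(\xi)\text{ for some }\xi\}$ is convex. A separating line gives $\inf_\xi\max_iI_i=\max_s\Gamma(s)$. The infimum is attained, since $\mathcal X$ is compact and KL is lower semicontinuous. Finally, $(1-s^*)I_0(\xi^*)+s^*I_1(\xi^*)\le C=\Gamma(s^*)$, so $\xi^*$ solves the pointwise minimization almost everywhere. ∎

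**Lemma 4.** *Let $\xi\in\mathcal X$ vanish outside $\operatorname{supp}F$, let $\mathcal N$ be a neighborhood of $\xi$, and let $\eta>0$. If $E_p\in\mathcal F_i$ and $P_i(E_p)\to1$, then*
$$\liminf\frac1p\log P_i\Big(E_p,\ \xi_p\in\mathcal N,\ \big|\hat\omega_i(\{i\})-\omega_i^\xi(\{i\})\big|<\eta\Big)\ge-I_i(\xi).$$

*Proof.* We may assume $I_i(\xi)<\infty$. Partition $[0,1]$ into $\{i\}$ and finitely many short intervals whose endpoints in $(0,1)$ are not atoms of $\omega_i^\xi$. Let $u_j$ and $w_j$ be the masses of cell $j$ under $\nu_i$ and $\omega_i^\xi$.

By (A.1) and (A.2), $\omega_i^\xi$ is carried by $\{i\}\cup\operatorname{supp}F$. So $u_j=0$ implies $w_j=0$. The converse holds because $I_i(\xi)<\infty$.

By Lemma 1(c), we may shrink $E_p$ so that $m_j/M_i\to u_j$ uniformly on it. Use the representation in Lemma 2(b). If the intervals and $\delta>0$ are small enough, the inequalities $|Z_j/M_i-w_j|<\delta$ for all $j$ imply the last two required events. Here we use that $\xi\mapsto\omega_i^\xi$ is a homeomorphism.

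For $u_j=0$, the $j$th inequality has conditional probability tending to one. For $u_j>0$, Cramér's theorem bounds this probability below by
$$\exp\left\{-\frac{M_i}2\left(w_j-u_j+u_j\log\frac{u_j}{w_j}\right)-o(p)\right\}.$$
Multiply these bounds, and use $\sum_jw_j=\sum_ju_j=1$ and $\sum_ju_j\log(u_j/w_j)\le\mathrm{KL}(\nu_i\|\omega_i^\xi)$. ∎

A classifier is *linearly invariant* if it is invariant under invertible linear maps. Every affine-invariant classifier has this property. Let $\epsilon^*$ be the smallest error of a linearly invariant classifier in the centered model, for a given $\Lambda$.

The next lemma is an instance of the classical method of integrating over the group [19]. For $0\preceq A\preceq I$ and $b\in[0,1]^p$, put
$$\Phi(A)=\int_{\mathbb R^{p\times p}}\exp\left\{-\tfrac12\operatorname{tr}(gAg^T)-\tfrac12\operatorname{tr}\big(\Lambda^{-1}g(I-A)g^T\big)\right\}|\det g|^{N-p}\,dg,$$
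$$\ell(b)=\log\Phi(\operatorname{diag}b).$$

**Lemma 5.** *Let $dV$ be the uniform law on $\{V\in\mathbb R^{p\times N}:VV^T=I\}$. There are densities $f_0,f_1$ such that every bounded linearly invariant statistic $\psi$ satisfies $\mathbb E_i\psi=\int\psi f_i\,dV$. Moreover, $f_1\propto e^{\ell(a)}$ and*
$$\log(f_0/f_1)=\ell(a^+)-\ell(a)+\tfrac12\log\det\Lambda. \tag{A.4}$$
*In particular, $\epsilon^*\ge\min(\pi_0,\pi_1)\int\min(f_0,f_1)\,dV$.*

*Proof.* The polar decomposition of Lebesgue measure [20, Chapter 2] gives, for integrable $\phi$,
$$\int_{\mathbb R^{p\times N}}\phi(X)\,dX=\mathrm{const}\iint\phi(gV)\,|\det g|^{N-p}\,dg\,dV.$$
Write $X=[X_0,x,X_1]$ and $V=[V_0,v,V_1]$. The matrices $A=V_0V_0^T$ and $A^+=A+vv^T$ have eigenvalues $a$ and $a^+$. Integrating the two Gaussian densities over $g$ gives
$$f_0=c\,(\det\Lambda)^{-n_1/2}\,\Phi(A^+),\qquad f_1=c\,(\det\Lambda)^{-(n_1+1)/2}\,\Phi(A),$$
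with the same constant $c$. The substitution $g\mapsto gO$, for orthogonal $O$, shows that $\Phi$ depends only on eigenvalues. ∎

The following lemma is the key step. It shows that, to within $o(p)$, the fine structure of the eigenvalues does not affect (A.4).

**Lemma 6.** *Let the populations be relatively bounded, and let $\xi\in\mathcal X$ vanish outside $\operatorname{supp}F$. There is a number $\ell_\xi$ with the following property. For each $\eta>0$ there are neighborhoods $\mathcal U$ of $F$ and $\mathcal N$ of $\xi$ such that, for all large $p$,*
$$|\ell(a^+)-\ell(a)-p\,\ell_\xi|\le\eta p\qquad\text{whenever }F_p\in\mathcal U\text{ and }\xi_p\in\mathcal N.$$

*Proof.* **Step 1: the gradient is ordered and bounded.** The function $\ell$ is symmetric. It is also convex, being the logarithm of a Laplace transform. Monotonicity of $\nabla\ell$, applied to $b$ and to the vector with $b_j$ and $b_l$ exchanged, gives
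$$b_j\le b_l\ \Longrightarrow\ \partial_j\ell(b)\le\partial_l\ell(b). \tag{A.5}$$

Let $\langle\cdot\rangle$ denote the average under the normalized integrand of $\Phi(\operatorname{diag}b)$, and let $g_j$ be the $j$th column of $g$. Then
$$\partial_j\ell(b)=\tfrac12\big\langle g_j^T(\Lambda^{-1}-I)g_j\big\rangle,\qquad\big\langle g_j^T\{b_jI+(1-b_j)\Lambda^{-1}\}g_j\big\rangle=N.$$
The second identity follows by rescaling $g_j$, because $|\det g|^{N-p}dg$ is homogeneous of degree $N$ in that column. For $\lambda\in[1/L,L]$ we have $|\lambda^{-1}-1|\le L\{b_j+(1-b_j)\lambda^{-1}\}$. Hence
$$|\partial_j\ell(b)|\le LN/2. \tag{A.6}$$

**Step 2: the gradient has a unique weak limit.** Let $b\in[0,1]^p$ be any sequence of ordered vectors whose empirical distributions tend to $F$, and let $\varphi\in C_c^\infty(0,1)$. We claim that
$$\frac1{p^2}\sum_j\varphi(b_j)\,\partial_j\ell(b)\to-B(\varphi), \tag{A.7}$$
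where
$$B(\varphi)=\frac12\iint\frac{\varphi(t)-\varphi(t')}{t-t'}\,dF(t)\,dF(t')+\frac12\int\varphi(t)\left(\frac{\alpha_0-1}t-\frac{\alpha_1-1}{1-t}\right)dF(t).$$

We use the change of variables that underlies the loop equations of random matrix theory. By Lemma 5 and the eigenvalue density of the matrix beta law [20, Section 3.3], the density of $a$ under $P_1$ is
$$f(a)\propto e^{\ell(a)}\prod_{j<l}(a_l-a_j)\prod_ja_j^{(n_0-p-1)/2}(1-a_j)^{(n_1-p)/2}.$$
For small fixed $u$, the map $\Psi(t)=t+u\varphi(t)$ is an increasing diffeomorphism of $[0,1]$. Let it act coordinatewise. The ratio $f(\Psi a)\prod_j\Psi'(a_j)/f(a)$ has $P_1$-expectation one, so it is at most $2$ with probability at least $1/2$.

By Lemma 1(c), we can therefore choose deterministic ordered vectors $a^\circ$ at which this ratio is at most $2$ and whose empirical distributions tend to $F$. Expanding the explicit factors in $u$ gives
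$$p^{-2}\{\ell(\Psi a^\circ)-\ell(a^\circ)\}\le-uB(\varphi)+O(u^2)+o(1).$$

The ordered vectors $a^\circ$ and $b$ have the same limiting distribution, so $\|a^\circ-b\|_1=o(p)$. By (A.6), the last inequality also holds with $b$ in place of $a^\circ$. Convexity then gives
$$u\,p^{-2}\sum_j\varphi(b_j)\,\partial_j\ell(b)\le-uB(\varphi)+O(u^2)+o(1).$$
Let $p\to\infty$, divide by $|u|$, and let $u\to0$ from each side. This proves (A.7). The argument applies along any subsequence of dimensions.

**Step 3: interlacing.** Take any sequence of interlacing pairs, along any subsequence of dimensions, with $F_p\to F$ and $\xi_p\to\xi$. By the mean value theorem,
$$\ell(a^+)-\ell(a)=\sum_j(a_j^+-a_j)\,\partial_j\ell(b)$$
for some $b$ with $b_j\in[a_j,a_j^+]$. This $b$ is ordered, and its empirical distribution tends to $F$.

By (A.5) and (A.6), there are uniformly bounded nondecreasing functions $v_p$ on $[0,1]$ that equal $\partial_j\ell(b)/p$ on $[a_j,a_j^+]$. By Helly's theorem, a further subsequence converges pointwise, and so in $L^1$, to a nondecreasing function $v$. Along it,
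$$p^{-1}\{\ell(a^+)-\ell(a)\}=\int\xi_pv_p\,dt\to\int\xi v\,dt.$$

By monotonicity, $v_p(t_p)\to v(t)$ whenever $t_p\to t$ and $t\in(0,1)$ is a continuity point of $v$. Since $F$ has no atoms, (A.7) yields $\int\varphi v\,dF=-B(\varphi)$ for every $\varphi$.

Any two limits $v$ obtained in this way thus agree $F$-almost everywhere. They then agree at every point of $\operatorname{supp}F$ where both are continuous, which excludes only countably many points. As $\xi$ vanishes outside $\operatorname{supp}F$, the number $\ell_\xi=\int\xi v\,dt$ is the same for all sequences and subsequences. If the lemma failed for some $\eta$, shrinking $\mathcal U$ and $\mathcal N$ would produce a sequence contradicting this. ∎

### Proof of Theorem 1

**The centered model.** Consider any sequence of data sets with $F_p\to F$, and pass to a subsequence on which $\xi_p\to\xi$. The quantity $D_i/M_i$ is the KL divergence between $\hat\nu_i$ and $\hat\omega_i$ after the mass of each bin is moved to its midpoint, with the bins reflected when $i=1$. The bin width tends to zero. So by Lemma 2(a), the binned measures converge to $\nu_i$ and $\omega_i^\xi$.

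Joint lower semicontinuity of KL gives $\liminf D_i/(2p)\ge I_i(\xi)$. By Lemma 3, for each $\eta>0$ there is therefore a neighborhood $\mathcal U$ of $F$ such that, for large $p$,
$$F_p\in\mathcal U\ \Longrightarrow\ \max(D_0,D_1)\ge2p(C-\eta).$$
An error under $P_i$ implies $D_i=\max(D_0,D_1)$. Its probability is thus at most
$$P_i(F_p\notin\mathcal U)+P_i\{D_i\ge2p(C-\eta)\}.$$
Apply Lemmas 1(c) and 2(c), and use $k=o(p)$. Letting $\theta\uparrow1$ and $\eta\downarrow0$ proves the bound.

**Arbitrary means.** Condition on $\bar x_0$ and $\bar x_1$. For each class $j$, the columns of $Y_j$ are then independent $N(0,R\Sigma_jR^T)$ vectors. The generalized eigenvalues of $(R\Sigma_1R^T,R\Sigma_0R^T)$ interlace those of $(\Sigma_1,\Sigma_0)$. Hence Assumption 3 holds for every sequence of matrices $R$, and the centered bound is uniform in $R$.

Under $P_i$, the only departure from the centered model is that $y$ has mean $R(\mu_i-\bar x_i)$. Its squared Mahalanobis length is at most
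$$\Delta^2=(\mu_i-\bar x_i)^T\Sigma_i^{-1}(\mu_i-\bar x_i)\sim\chi_p^2/n_i.$$
For fixed $r>1$, Hölder's inequality bounds the conditional error by $\{e^{-pC+o(p)}\}^{1-1/r}e^{(r-1)\Delta^2/2}$. The last factor has expectation $\{1-(r-1)/n_i\}^{-p/2}=O(1)$. Letting $r\to\infty$ after $p\to\infty$ proves the bound.

**Positivity.** Let $G(z)=\int(z-t)^{-1}dF(t)$. If $C=0$, then $\omega_i^{\xi^*}=\nu_i$ for both $i$. Multiplying (A.1) and (A.2) gives
$$\left(G(z)+\frac{\alpha_0-1}z\right)\left(G(z)+\frac{\alpha_1-1}{z-1}\right)=\frac{\alpha_0\alpha_1}{z(z-1)}. \tag{A.8}$$
This quadratic equation has only one solution with $zG(z)\to1$ at infinity. By Lemma 1(a), at most one $H$ has $C=0$. For identical populations the error cannot tend to zero, so the bound just proved shows that this $H$ is $\delta_1$. ∎

### Proof of Theorem 2

We prove both parts for $\epsilon^*$. This suffices, because a common mean can be removed by translation.

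Let the populations be relatively bounded, and let $\xi$ vanish outside $\operatorname{supp}F$. Fix $\eta>0$, take $\mathcal U$ and $\mathcal N$ from Lemma 6, and put $E=\{F_p\in\mathcal U,\ \xi_p\in\mathcal N\}$.

By (A.4), $\log(f_0/f_1)$ is within $\eta p$ of a constant on $E$. If that constant is nonnegative, then $\min(f_0,f_1)\ge e^{-\eta p}f_1$ on $E$. Otherwise $\min(f_0,f_1)\ge e^{-\eta p}f_0$ on $E$. In both cases,
$$\int\min(f_0,f_1)\,dV\ge e^{-\eta p}\min\{P_0(E),P_1(E)\}.$$
Lemmas 1(c), 4 and 5 now give, after letting $\eta\downarrow0$,
$$\liminf p^{-1}\log\epsilon^*\ge-\max\{I_0(\xi),I_1(\xi)\}. \tag{A.9}$$

(ii) In the regular case, Lemma 3 shows that $\xi^*$ vanishes outside $\operatorname{supp}F$. Take $\xi=\xi^*$ in (A.9).

(i) In general we enlarge the support by adding a small proportion of spikes. Fix $L>1$ with $\operatorname{supp}H\subset[1/L,L]$, and put
$$H_\delta=(1-\delta)H+\delta\,\mathrm{Unif}[1/L,L].$$
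Let $\rho_\delta$ and $I_i^\delta$ be the corresponding density and rate functions. By Lemma 1, the support of $\rho_\delta$ is an interval $U_\delta$ inside a compact subset of $(0,1)$ that does not depend on $\delta$. Also $\rho_\delta\to\rho$ uniformly, so $\tilde\rho_\delta\to\tilde\rho$ in $L^2$.

Along a sequence $\delta\downarrow0$, the intervals $U_\delta$ converge to an interval $U^L\supset\operatorname{supp}F$. For $0<\eta<1/2$, put $\xi^\eta=\eta+(1-2\eta)\xi^*$. Formula (A.3) and convexity give
$$\lim_{\delta\downarrow0}I_i^\delta(\xi^\eta\mathbf 1_{U_\delta})=I_i(\xi^\eta\mathbf 1_{U^L})\le(1-2\eta)\,I_i(\xi^*\mathbf 1_{U^L})+2\eta\,I_i(\tfrac12\mathbf 1_{U^L}).$$
The right side tends to $I_i(\xi^*\mathbf 1_{U^L})$ as $\eta\downarrow0$. By Lemma 1(b), the intervals $U^L$ exhaust $(0,1)$ as $L\to\infty$. Since $I_i(\xi^*)<\infty$, the function $\xi^*h_i$ is integrable, and so $I_i(\xi^*\mathbf 1_{U^L})\to I_i(\xi^*)\le C$.

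Applying (A.9) to these laws gives a sequence $H^{(j)}\to H$ with the following property. If the diagonal of $\Lambda$ consists of the quantiles of $H^{(j)}$, then $\liminf p^{-1}\log\epsilon^*\ge-C-1/j$. Now let $j=j(p)\to\infty$ sufficiently slowly. The resulting populations satisfy Assumption 3 and (3.3). ∎

### Proof of Theorem 3

Take $p$ additional training observations, $\lfloor\beta p\rfloor$ from class 0 and the rest from class 1. Arrange them as the columns of a matrix $Z$, which is almost surely invertible. The rule
$$\psi'=\psi(Z^{-1}X_0,\,Z^{-1}X_1,\,Z^{-1}x)$$
is linearly invariant as a function of the enlarged data set.

Choose the zero-mean populations constructed above for the enlarged sample sizes. The bound on $\epsilon^*$ gives
$$\liminf p^{-1}\log\epsilon(\psi')\ge-C(H;\alpha_0+\beta,\alpha_1+1-\beta).$$
On the other hand, $\epsilon(\psi')$ is the average over $Z$ of the error of $\psi$ for the populations $N_p(0,Z^{-1}\Sigma_iZ^{-T})$. For each $p$, choose a value of $Z$ at which this error is at least its average. The eigenvalues of $\Sigma_0^{-1}\Sigma_1$ are unchanged by the transformation, so Assumption 3 still holds. ∎

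### Proof of Theorem 4

Since $C>0$, we have $0<s^*<1$. On $\{\rho>0\}$, Lemma 3 gives $0<\xi^*<1$ and $\pi\rho\cot(\pi\xi^*)=h_{s^*}$.

**Linear independence.** We first show that $1/t$, $1/(1-t)$ and $h_1-h_0$ are linearly independent on $\{\rho>0\}$. Otherwise $2\tilde\rho=u_0/t+u_1/(1-t)$ there, for some constants $u_0,u_1$. The standard identities $G(z)^2=\int2\rho\tilde\rho\,(z-t)^{-1}dt$ and $\int\rho\tilde\rho=0$ then give
$$G(z)^2=\left(\frac{u_0}z+\frac{u_1}{1-z}\right)G(z)+\frac{\mathrm{const}}{z(1-z)}.$$
Solving this equation shows that $\rho$ has the excluded form.

**Two likely configurations.** By linear independence, there is a bounded function $\varphi$ such that
$$\int\frac{\varphi}{t}\,dt>0,\qquad\int\frac{\varphi}{1-t}\,dt<0,\qquad\int\varphi\,(h_1-h_0)\,dt>0.$$
We can choose it to vanish outside a subset of $\{\rho>0\}$ on which $\xi^*$ is bounded away from $0$ and $1$.

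By (A.3), the derivative of $I_i(\xi^*+u\varphi)$ at $u=0$ is $\frac12\int\varphi\,(h_i-h_{s^*})\,dt$. It is negative for $i=0$ and positive for $i=1$. For small $u>0$, the functions $\xi^{(0)}=\xi^*+u\varphi$ and $\xi^{(1)}=\xi^*-u\varphi$ therefore satisfy $I_i(\xi^{(i)})\le C-\eta$ for some $\eta>0$. By regularity, both vanish outside $\operatorname{supp}F$.

With $c_0,c_1$ denoting their limits, define
$$W(\xi)=c_1\alpha_1\big(e^{\int\xi/(1-t)\,dt}-1\big)-c_0\alpha_0\big(e^{\int\xi/t\,dt}-1\big)+\int\log\frac{\alpha_0(1-t)}{\alpha_1t}\,dF(t).$$
Then $W(\xi^{(0)})<W(\xi^{(1)})$. We claim that, for every $\delta>0$,
$$P_i\big(|p^{-1}W^{QDA}-W(\xi^{(i)})|<\delta\big)\ge e^{-pI_i(\xi^{(i)})-o(p)}. \tag{A.10}$$
For small $\delta$ and any threshold $\tau$, at least one of these two events consists entirely of errors. So (A.10) proves the theorem.

**Proof of (A.10).** By symmetry take $i=0$. Translate the common mean to zero, and apply the centered notation to $(X_0Q_0,X_1Q_1,x)$. Then $S_j=(n_j-1)\hat\Sigma_j$, and $(S_0,S_1,x)$ is independent of the sample means.

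By the limits of the extreme Wishart eigenvalues [21], there is $\kappa>0$ such that the event
$$E_p=\{a^+\in[\kappa,1-\kappa]^p,\ T\succeq\kappa pI\}\in\mathcal F_0$$
has probability tending to one. We may also require the empirical distribution of $a^+$ to be as close to $F$ as we wish.

On the event of Lemma 4, with a small tolerance, the number $\hat\omega_0(\{0\})=\prod_ja_j/a_j^+\le a_1/a_1^+$ is bounded away from zero. So all $a_j$ and $a_j^+$ lie in a fixed compact subset of $(0,1)$. Consequently, the quantities
$$1+x^TS_0^{-1}x=e^{\int\xi_p/t\,dt},\qquad1+x^TS_1^{-1}x=e^{\int\xi_p/(1-t)\,dt},$$
$$\frac1p\log\frac{\det S_1}{\det S_0}=\frac1p\sum_j\log\frac{1-a_j^+}{a_j}$$
can be made arbitrarily close to their values at $(\xi^{(0)},F)$.

On the same event $S_j\succeq\kappa'pI$ for some $\kappa'>0$. By independence, $\bar x_j^TS_j^{-1}\bar x_j=O(1/p)$ in conditional probability. Centering $x$ at $\bar x_j$ therefore changes $q_j/p$ by $o(1)$, and Lemma 4 gives (A.10). ∎

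### Proof of (4.1)

A superscript $\circ$ refers to $H=\delta_1$. The law $F$ is the image of $F^\circ$ under $\phi(u)=u/d(u)$, where $d(u)=u+\sigma(1-u)$. The map $\phi$ fixes $0$ and $1$, and
$$\frac{\phi'(u)}{\phi(u)-\phi(v)}=\frac1{u-v}+\frac{\sigma-1}{d(u)}.$$
Integrating in $v$ against $\alpha\nu_i^\circ$ gives, for $u\in(0,1)\setminus\operatorname{supp}F^\circ$,
$$\phi'(u)\,h_i(\phi(u))=h_i^\circ(u)+(-1)^i\alpha(\sigma-1)/d(u).$$
At such $u$, we have $h_0^\circ+h_1^\circ=(\alpha-1)/\{u(1-u)\}$, and (A.8) gives $h_0^\circ h_1^\circ=\alpha^2/\{u(1-u)\}$. Hence $h_i^\circ>\alpha^2/(\alpha-1)>\alpha$. For $\sigma\in[1/2,2]$ we have $|\sigma-1|\le d(u)$. So $h_0,h_1>0$ outside the support, and the problem is regular.

Changing variables in the Wachter density of $F^\circ$ gives
$$\rho(t)\propto\frac{\sqrt{((t-l)(r-t))_+}}{t(1-t)\{1+(\sigma-1)t\}}$$
for some $0<l<r<1$. This is not of the form excluded in Theorem 4.

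By the proofs of Theorems 1 and 2(ii), $C$ is the exponent of $\epsilon^*$ for $\Lambda=\sigma I$. In that case $\Phi(A)\propto\det\{A+(I-A)/\sigma\}^{-N/2}$. Put $q=x^T(S_0+S_1/\sigma)^{-1}x$ and $U=q/(1+q)$. Then
$$f_0/f_1=\sigma^{p/2}\{1-(1-\sigma^{-1})U\}^{N/2}.$$
This ratio is monotone in $U$, and it equals $\pi_1/\pi_0$ at $U=\theta+o(1)$. Under $P_0$, $U$ has the law $\mathrm{Beta}(p/2,(N-p)/2)$. Laplace's method at $\theta$ gives (4.1). ∎
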